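# A Short Proof of the MRA Learning Bound for Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sibony, Clémençon and Jakubowicz showed that the observable marginals of an arbitrary ranking model can be learned from $N$ incomplete rankings, with vanishing bias and a mean squared error of order $1/N$. Their theorem rests on a multiresolution analysis (MRA) whose construction uses the homology of the complex of injective words. This paper proves the theorem from the definitions alone. The MRA is obtained by solving a triangular system, with no dimension count, and the estimator is then analyzed as a collection of sample means. The dimension formula that was previously imported from topology, and the identifiability theorem that goes with it, follow as corollaries.

## 1. Introduction

In recommendation or search, a user typically orders a few items from a large catalog $[n]=\{1,\dots,n\}$, and different users order different items. Such *incomplete rankings* are modeled as restrictions of a random full ranking with distribution $p$. One may infer $p$ within a parametric family (Mallows, 1957; Plackett, 1975) or smooth the observations with a kernel (Kondor & Barbosa, 2010; Sun et al., 2012). Sibony et al. (2015) take a third route. They split $p$ into components indexed by subsets of items and estimate each one by weighted least squares (WLS). Their main result, Theorem 4 of that paper, states that for every $p$ the resulting model is asymptotically unbiased and has error at most $C_1/N+C_2\rho^{2N}$, with $0<\rho<1$.

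The difficult part of this result is the existence of the components, without which the estimator is not defined. It was established by Clémençon et al. (2014). The simplest proof we know is that of Sibony et al. (2016, Theorem 26), which has two ingredients. A commutation identity shows that certain spaces are linearly independent. A formula for their dimensions then shows that they span. This formula comes from Reiner et al. (2014) and relies on the homology of the complex of injective words (Farmer, 1979; Björner & Wachs, 1983).

The purpose of the present paper is to show that the second ingredient is unnecessary. We define the components by successive subtraction, as in the decomposition of Hoeffding (1948), and check in one line that they lie in the required spaces. The commutation identity itself reduces to the fact that a uniform random order remains uniform when items are deleted.

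Section 2 sets up the problem, section 3 constructs the MRA and section 4 proves the learning bound. The complete proof of the main theorem consists of Lemma 1, Theorem 2 and Theorem 3, and it invokes no result from the works cited. Section 5 compares it with earlier arguments.

**Notations.** Throughout, $n\ge2$. Inclusion $\subset$ is not strict, and a sum over $B\subset A$ includes the empty set and the singletons. We set $\mathcal P(A)=\{B\subset A : |B|\ge2\}$. For a finite set $E$, $L(E)$ is the space of real functions on $E$, with Euclidean norm $\|\cdot\|$ and basis of Dirac functions $\delta_x$. The *mass* of a function is the sum of its values. The number of fixed-point free permutations of $k$ elements is $d_k$, with $d_0=1$.

## 2. Problem Statement

A ranking of $A\subset[n]$ is a word in which each item of $A$, and no other, appears exactly once. Let $\Gamma(A)$ be the set of these words and $L_A=L(\Gamma(A))$. The only element of $\Gamma(\emptyset)$ is the empty word $\bar0$. For $\pi\in\Gamma(A)$ and $B\subset A$, the word $\pi_{|B}$ is obtained by deleting the items outside $B$. The *marginal operator* $M_B:L_A\to L_B$ is the linear map defined by
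$$M_B\delta_\pi=\delta_{\pi_{|B}}.$$
Thus $M_B$ is the identity on $L_B$, one has $M_CM_B=M_C$ for $C\subset B$, and $M_\emptyset F$ is the mass of $F$ times $\delta_{\bar0}$.

**Probabilistic model.** A *ranking model* is a probability distribution $p$ on $\Gamma([n])$, with marginals $P_A=M_Ap$. Let $\nu$ be a probability distribution on $\mathcal P([n])$ with support $\mathcal A$, and let $\mathcal P(\mathcal A)=\bigcup_{A\in\mathcal A}\mathcal P(A)$. The dataset consists of $N\ge1$ independent pairs $(\mathbf A_i,\Pi^{(i)})$ with
$$\mathbf A_i\sim\nu\qquad\text{and}\qquad\Pi^{(i)}\mid(\mathbf A_i=A)\sim P_A.\tag{1}$$
No assumption is made on $p$ or $\nu$.

**Identifiability.** The following is a precise form of Theorem 1 of Sibony et al. (2015). We prove it at the end of section 3. It is not needed for the learning bound.

**Theorem 1.** *The law of the data determines $P_B$ for every $B\in\mathcal P(\mathcal A)$. For any other $B\in\mathcal P([n])$, every strictly positive model has the same data law as some model with a different marginal on $B$. As $p$ varies, the family $(P_B)_{B\in\mathcal P(\mathcal A)}$ ranges over a convex set of dimension $\sum_{B\in\mathcal P(\mathcal A)}d_{|B|}$.*

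**Performance measure.** An *empirical ranking model* is a function $\widehat q_N\in L_{[n]}$ of mass one, built from the data and allowed to take negative values. Its error is
$$\mathcal E(\widehat q_N)=\sum_{A\in\mathcal A}\nu(A)\,\mathbb E\,\|M_A\widehat q_N-P_A\|^2.$$
It is *asymptotically unbiased* if $\mathbb E[M_A\widehat q_N]\to P_A$ as $N\to\infty$ for all $A\in\mathcal A$.

## 3. MRA by Recursion

We use the same spaces and operators as Sibony et al. (2015). For $B\subset[n]$, let
$$H_B=\{h\in L_B : M_Dh=0\text{ for all }D\subsetneq B\}.$$
In particular $H_\emptyset=\mathbb R\delta_{\bar0}$, and $H_B=\{0\}$ if $|B|=1$.

For $C\subset A$, the *embedding operator* $\phi_A:L_C\to L_A$ is the linear map that sends $\delta_\pi$ to the uniform distribution on the words of $\Gamma(A)$ containing $\pi$ as a contiguous block. There are $(|A|-|C|+1)!$ such words if $C\ne\emptyset$, and $|A|!$ if $C=\emptyset$. On $L_A$, the operator $\phi_A$ is the identity.

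We begin with the commutation identity of Sibony et al. (2016, Lemma 27), for which we give a probabilistic proof.

**Lemma 1.** *For $B,C\subset A$ and $F\in L_C$, one has $M_B\phi_AF=\phi_BM_{B\cap C}F$. In particular, for $h\in H_C$,*
$$M_B\phi_Ah=\begin{cases}\phi_Bh&\text{if }C\subset B,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

*Proof.* By linearity, take $F=\delta_\pi$. To sample from $\phi_A\delta_\pi$, order the items of $A\setminus C$ and an extra symbol $*$ uniformly at random, then replace $*$ by $\pi$. This also holds when $\pi$ is empty. Deleting the items outside $B$ leaves a uniform order of $(B\setminus C)\cup\{*\}$ in which $*$ is replaced by $\pi_{|B\cap C}$. This is a sample from $\phi_BM_{B\cap C}\delta_\pi$, which proves the identity. If $C\not\subset B$, then $B\cap C\subsetneq C$ and so $M_{B\cap C}h=0$. This gives (2). □

The next result contains Theorem 3 and equation (3) of Sibony et al. (2015).

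**Theorem 2** (MRA representation)**.** *Let $A\subset[n]$. Every $F\in L_A$ has a unique expansion*
$$F=\sum_{B\subset A}\phi_Ah_B\qquad\text{with }h_B\in H_B.$$
*The components $X_BF:=h_B$ are linear in $F$, and for $B\subset A'\subset A$,*
$$M_BF=\sum_{C\subset B}\phi_BX_CF,\qquad\qquad X_BM_{A'}F=X_BF.\tag{3}$$

*Proof.* Consider the following system, whose unknowns $h_B$ range over the whole spaces $L_B$:
$$M_BF=\sum_{C\subset B}\phi_Bh_C\qquad\text{for all }B\subset A.\tag{4}$$
Since $\phi_Bh_B=h_B$, the system is triangular. It has exactly one solution, which is linear in $F$ and given recursively by
$$h_B=M_BF-\sum_{C\subsetneq B}\phi_Bh_C.\tag{5}$$

We show by induction on $|B|$ that $h_B\in H_B$. Suppose that $h_C\in H_C$ for all $C\subsetneq B$, and let $D\subsetneq B$. Applying $M_D$ to (5) and using (2), we get
$$M_Dh_B=M_DF-\sum_{C\subset D}\phi_Dh_C=0,$$
where the last equality is the equation of (4) indexed by $D$.

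The equation of (4) indexed by $A$ is therefore the required expansion. It is unique because, by (2), the components of any such expansion solve (4). The first identity in (3) restates (4). The second holds because the system for $M_{A'}F$ consists of the equations of (4) indexed by the subsets of $A'$. □

Sibony et al. (2015) define their *wavelet projectors* by this same unique expansion, so they coincide with the maps $X_B$.

**Example 1.** For $F=\delta_{123}$, recursion (5) gives $X_\emptyset F=\delta_{\bar0}$, then $X_{\{a,b\}}F=\frac12(\delta_{ab}-\delta_{ba})$ for $a<b$. The embeddings of the three pairwise components add up to $\frac12(\delta_{123}-\delta_{321})$. What remains is
$$X_{\{1,2,3\}}F=\tfrac12(\delta_{123}+\delta_{321})-\tfrac16\sum_{\pi\in\Gamma([3])}\delta_\pi,$$
and all its proper marginals vanish.

**Dimensions and identifiability.** The rest of this section is not used in section 4. We first recover Theorem 2 of Sibony et al. (2015).

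**Corollary 1.** *Let $V^0\subset L_{[n]}$ be the space of constant functions and let $W_B=\phi_{[n]}H_B$. Then*
$$L_{[n]}=V^0\oplus\bigoplus_{B\in\mathcal P([n])}W_B.$$
*For $B\in\mathcal P([n])$, the space $W_B$ is orthogonal to $V^0$, the operator $M_B$ is injective on $W_B$, and $M_A$ vanishes on $W_B$ whenever $B\not\subset A$. Moreover $\dim W_B=\dim H_B=d_{|B|}$.*

*Proof.* The direct sum is Theorem 2 with $A=[n]$. For $h\in H_B$, identity (2) gives $M_B\phi_{[n]}h=h$, so $M_B$ maps $W_B$ isomorphically onto $H_B$. It also gives $M_A\phi_{[n]}h=0$ when $B\not\subset A$, and the case $A=\emptyset$ is orthogonality to $V^0$. Finally, for every $A\subset[n]$,
$$\sum_{B\subset A}\dim H_B=|A|!=\sum_{B\subset A}d_{|B|}.$$
The first equality follows from Theorem 2. The second counts the permutations of $A$ according to the set $B$ of points they move. Induction on $|A|$ gives $\dim H_A=d_{|A|}$. □

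*Proof of Theorem 1.* An observation equals $(A,\pi)$ with probability $\nu(A)P_A(\pi)$. For fixed $\nu$, its law thus determines and is determined by $(P_A)_{A\in\mathcal A}$. The first claim follows from $P_B=M_BP_A$ for $B\subset A$.

Let $B\in\mathcal P([n])\setminus\mathcal P(\mathcal A)$ and let $p$ be strictly positive. Since $d_{|B|}\ge1$, there is a nonzero $h\in H_B$. For small $\varepsilon>0$, the function $p+\varepsilon\phi_{[n]}h$ is a ranking model. By (2), its marginal on each $A\in\mathcal A$ is $P_A$, while its marginal on $B$ is $P_B+\varepsilon h$.

By Theorem 2, as $F$ ranges over the functions of mass one in $L_{[n]}$, the family $(X_BF)_{B\in\mathcal P(\mathcal A)}$ ranges over all of $\prod_{B\in\mathcal P(\mathcal A)}H_B$. By (4) and (5), this family and $(M_BF)_{B\in\mathcal P(\mathcal A)}$ are affine functions of each other. The latter therefore fills an affine space of dimension $\sum_{B\in\mathcal P(\mathcal A)}d_{|B|}$. The ranking models form a convex set that affinely spans the functions of mass one, so their image is convex and has this dimension. □

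## 4. MRA-based Estimation

Let $\widehat\nu_N$ be the empirical distribution of the $\mathbf A_i$. For an observed set $A$, let $\widehat P_A$ be the empirical distribution of the rankings $\Pi^{(i)}$ with $\mathbf A_i=A$. The following estimator is that of Sibony et al. (2015, Definitions 2–4).

**Definition 1** (WLS model)**.** For $B\in\mathcal P(\mathcal A)$, set
$$\widehat X_B=\frac{\sum_A\widehat\nu_N(A)\,X_B\widehat P_A}{\sum_A\widehat\nu_N(A)}\in H_B,$$
where both sums run over the observed sets $A$ containing $B$. If there is no such set, put $\widehat X_B=0$. The *WLS model* is
$$\widehat q_N^{\,WLS}=\phi_{[n]}\delta_{\bar0}+\sum_{B\in\mathcal P(\mathcal A)}\phi_{[n]}\widehat X_B.$$

Applying $M_\emptyset$ and using (2) shows that it has mass one. To state the main theorem, let $\Sigma\sim p$ and define, for $B\in\mathcal P(\mathcal A)$,
$$\mu_B=\sum_{A\supset B}\nu(A)>0,\qquad w_B=\sum_{A\supset B}\frac{2^{|A|}\,\nu(A)}{(|A|-|B|+1)!},\qquad v_B=\mathbb E\,\|X_B\delta_\Sigma-X_Bp\|^2.$$
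Let $\mu$ be the smallest of the $\mu_B$.

**Theorem 3** (Sibony et al., 2015, Theorem 4)**.** *For every $p$ and $\nu$, the WLS model is asymptotically unbiased, and for all $N\ge1$,*
$$\mathcal E\big(\widehat q_N^{\,WLS}\big)\le\frac{C_1}{N}+C_2\,\rho^{2N},$$
*where $\rho\in(0,1)$ depends only on $\nu$, and $C_1,C_2>0$ depend only on $p$ and $\nu$. One may take any $\rho\in(0,1)$ with $\rho^2\ge1-\mu$, and any positive*
$$C_1\ge2\sum_{B\in\mathcal P(\mathcal A)}\frac{w_Bv_B}{\mu_B},\qquad\qquad C_2\ge\sum_{B\in\mathcal P(\mathcal A)}w_B\|X_Bp\|^2.$$

*Proof.* **Each component is a sample mean.** We may realize (1) as $\Pi^{(i)}=(\Sigma_i)_{|\mathbf A_i}$, where the $\Sigma_i$ are i.i.d. with law $p$ and independent of the $\mathbf A_i$. Fix $B\in\mathcal P(\mathcal A)$. The number $N_B$ of indices $i$ with $B\subset\mathbf A_i$ is binomial with parameters $N$ and $\mu_B$. If $N_B\ge1$, Definition 1 and the second identity in (3) give
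$$\widehat X_B=\frac1{N_B}\sum_{i:\,B\subset\mathbf A_i}X_B\delta_{\Pi^{(i)}}=\frac1{N_B}\sum_{i:\,B\subset\mathbf A_i}X_B\delta_{\Sigma_i}.$$
Given $\mathbf A_1,\dots,\mathbf A_N$, this is the average of $N_B$ i.i.d. vectors with mean $X_Bp$ and total variance $v_B$. The error $\Delta_B=\widehat X_B-X_Bp$ thus has conditional mean $0$ and conditional mean square $v_B/N_B\le2v_B/(N_B+1)$. If $N_B=0$, then $\Delta_B=-X_Bp$. Since
$$\mathbb E\,\frac1{N_B+1}=\int_0^1\mathbb E\,t^{N_B}\,dt=\int_0^1(1-\mu_B+\mu_Bt)^N\,dt\le\frac1{N\mu_B},$$
we obtain
$$\mathbb E\,\Delta_B=-(1-\mu_B)^NX_Bp,\qquad\mathbb E\,\|\Delta_B\|^2\le\frac{2v_B}{N\mu_B}+(1-\mu_B)^N\|X_Bp\|^2.\tag{6}$$

**From components to marginals.** For $A\in\mathcal A$, identities (2) and (3) give
$$M_A\widehat q_N^{\,WLS}-P_A=\sum_{B\in\mathcal P(A)}\phi_A\Delta_B,\tag{7}$$
because the two terms $\phi_A\delta_{\bar0}$ cancel. By (6), the expectation of (7) tends to zero, so the model is asymptotically unbiased.

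For $B\in\mathcal P(A)$, the distributions $\phi_A\delta_\pi$ with $\pi\in\Gamma(B)$ are uniform on disjoint sets of size $(|A|-|B|+1)!$. Hence $\|\phi_A\Delta_B\|^2=\|\Delta_B\|^2/(|A|-|B|+1)!$. The sum (7) has at most $2^{|A|}$ terms, so the Cauchy–Schwarz inequality yields
$$\mathcal E\big(\widehat q_N^{\,WLS}\big)\le\sum_{A\in\mathcal A}\nu(A)\,2^{|A|}\sum_{B\in\mathcal P(A)}\frac{\mathbb E\,\|\Delta_B\|^2}{(|A|-|B|+1)!}=\sum_{B\in\mathcal P(\mathcal A)}w_B\,\mathbb E\,\|\Delta_B\|^2.$$
Inserting (6) and $1-\mu_B\le\rho^2$ completes the proof. □

**Remark 1.** The original statement leaves the values of its constants to supplementary material, against which we have not compared ours. With the threshold for $C_1$ given above, the condition on $\rho$ cannot be relaxed in general. Indeed, if $p$ is a Dirac mass and only pairs are observed, then every $v_B$ is zero and the error is exactly $\frac12\sum_{B\in\mathcal A}\mu_B(1-\mu_B)^N$. Alternatively, the exponential term can be removed by enlarging $C_1$. Since $(1-\mu_B)^N\le1/(N\mu_B)$, the proof also gives
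$$\mathcal E\big(\widehat q_N^{\,WLS}\big)\le\frac1N\sum_{B\in\mathcal P(\mathcal A)}\frac{w_B}{\mu_B}\Big(2v_B+\|X_Bp\|^2\Big).$$

## 5. Comparison with Earlier Proofs

**What is removed.** The constructions of Clémençon et al. (2014) and Sibony et al. (2016) need the equality $\dim H_B=d_{|B|}$ in order to show that every function has an expansion. This equality also has non-topological proofs. The space $H_B$ is the kernel of the random-to-top shuffle, whose spectrum is known (Phatarfod, 1991; Brown, 2000; see also Brauner et al., 2022), and it appears in the work of Specht (1950) on polynomial identities. Substituting one of these proofs would still leave a separate dimension theorem to establish. In Theorem 2 that whole step is replaced by the computation of $M_Dh_B$, and no dimension is used anywhere in the proof of the learning bound.

**What is borrowed.** The spaces $H_B$, the operators $\phi_A$, the estimator and the statements of the lemma, theorems and corollary are due to Clémençon, Jakubowicz and Sibony. They also compute the components recursively once their existence is known, and their work contains the sample-mean form of the estimator (Sibony et al., 2015, Proposition 4; Sibony et al., 2016). The closing Cauchy–Schwarz step reproves Proposition 1 of Sibony et al. (2015) by their method. The latent rankings $\Sigma_i$ come from the censoring model of Sun et al. (2012). The contribution here is to take (5) as the definition of the components and to observe that Lemma 1 alone justifies it.

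**Relation to the Hoeffding decomposition.** Subtracting lower-order terms and checking by induction that the remainder is degenerate is the classical method behind the Hoeffding decomposition (Hoeffding, 1948; Efron & Stein, 1981). Abstract versions for families of projectors are studied by Sergeant-Perthuis (2020). The usual inclusion–exclusion formula for the components requires projectors satisfying $E_BE_C=E_{B\cap C}$. This rule fails for $E_B=\phi_{[n]}M_B$, because the embeddings do not compose. For instance, $\phi_{[4]}\delta_{12}$ gives positive weight to the word $1243$, whereas $\phi_{[4]}\phi_{[3]}\delta_{12}$ does not. The recursive argument still applies because it never composes two embeddings.

## 6. Conclusion

The learning guarantee for the WLS ranking model follows from three elementary facts: a uniform order stays uniform under deletion, a unitriangular system has a unique solution, and the variance of a sample mean is inversely proportional to the sample size. The first two also give the full multiresolution decomposition, from which the derangement formula and the number of identifiable parameters can be read off.
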